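# Tight Conditional Time Bounds for Protecting Photo Collections with Margin Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting photos from a collection can keep its true location out of a classifier's top predictions. Yang, Chakrabarti and Vorobeychik showed that optimal deletion is NP-hard, and they introduced a score margin to allow for an unknown classifier. We determine how much easier the problem becomes when an algorithm may give up $\varepsilon$ of this margin.

Suppose there are $N$ photos and $M$ locations, per-photo score differences lie in $[-1,1]$, and $\delta N$ photos may be deleted. Let $T=(\delta/\varepsilon)^2\log_2(1/\min\{\delta,1-\delta\})$. We give an algorithm that runs in time $M^{O(T)}$ times a polynomial and loses nothing in rank or budget. When $\varepsilon/\delta$ is below an absolute constant, this exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH).

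Our main result concerns much weaker guarantees, in the same range of $\varepsilon/\delta$. Under randomized Gap-ETH, there is a constant $c>0$ with the following property. Even if $M^c$ locations can be placed ahead of the true one with margin $\varepsilon$, placing just $\delta^2/\varepsilon^2$ ahead of it with no margin requires exponent $\Omega(\delta^2/\varepsilon^2)$.

## 1 Introduction

Photos that say little about a place one at a time can identify it when viewed together. Yang, Chakrabarti and Vorobeychik (2020) demonstrated this with a neural geolocation classifier and proposed to withhold some of the photos. The goal is to make many wrong locations score at least as high as the true one. Their number is called the *protected-$k$*. Those authors gave a polynomial-time algorithm for the top-1 guarantee, proved NP-hardness beyond it, and handled the general case by mixed-integer programming.

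Their hardness proof encodes Knapsack, so it depends on very fine differences between scores. Their black-box method, however, treats scores as uncertain and requires each wrong location to win by a margin. This suggests a way around the hardness: ask the algorithm to compete only with solutions whose margin is larger by $\varepsilon$. We call $\varepsilon$ the *slack*.

We determine how far this idea goes for $M$ locations, score differences in $[-1,1]$, and a budget of a $\delta$ fraction of the photos. The lower bounds assume that $\varepsilon/\delta$ is below an absolute constant. The problem is trivial once $\varepsilon\ge2\delta$.

1. **Even a very poor rank is expensive** (Theorem 1). Under randomized Gap-ETH, it takes time $M^{\Omega(\delta^2/\varepsilon^2)}$ to tell whether protected-$k$ can reach $M^c$ with margin $\varepsilon$, or stays below $\delta^2/\varepsilon^2$ even with no margin. This holds even if the second case allows a further constant fraction of the retained photos to be deleted.
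2. **The optimal rank costs a further logarithmic factor in the lower bound** (Theorem 2). Under ETH, it requires exponent $\Omega(T)$, where $T=(\delta/\varepsilon)^2\log_2(1/\min\{\delta,1-\delta\})$.
3. **Exponent $O(T)$ suffices** (Theorem 3). For fixed $\delta$ and $\varepsilon$, one polynomial-time algorithm therefore handles every $k$.

Consequently, under randomized Gap-ETH, for fixed $\delta$, large $k$ and small $\varepsilon$, the best exponent for a top-$k$ guarantee with slack $\varepsilon$ is $\Theta(\min\{k,\varepsilon^{-2}\})$.

**Related Work** Maximizing protected-$k$ is a maximum feasible subsystem problem. Amaldi and Kann (1995) studied the approximability of such problems without slack. Slack has mostly been studied for real weights in a ball or a simplex.

For the Euclidean ball, Ben-David and Simon (2000) gave polynomial-time algorithms for every fixed margin. Diakonikolas, Kane and Manurangsi (2019) showed, by a reduction from Clique, that the exponent must depend on the margin under a standard assumption. They also showed that this dependence disappears if the number of *violated* constraints is only approximated. For weights in the $\ell_1$ ball, the same authors (2020) obtained tight bounds under Gap-ETH for approximating that number within a factor of 1.5. For the simplex, Cheng et al. (2015) gave a scheme that loses an additive fraction of the constraints. Castiglioni, Celli and Gatti (2020) proved quasi-polynomial upper and conditional lower bounds when no loss is allowed.

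In photo deletion the weights are zeros and ones, with a prescribed density of ones. Moreover, only a few locations may overtake the true one, and then approximating the number of violated constraints says nothing about privacy. We know of no earlier lower bound that combines constant slack, an optimal exponent, and a polynomial gap in the number of *satisfied* constraints.

Several of our tools are borrowed.

- The sampling and union bound in Theorem 1 follow randomized graph products (Berman and Schnitger 1992), which Chalermsook et al. (2017) used under Gap-ETH. Sums of random signs also appear in the reduction of Diakonikolas, Kane and Manurangsi (2020). Our new step is to encode a formula in the *variance* of a wrong location's score.
- Theorem 2 adapts the Clique constraints of Diakonikolas, Kane and Manurangsi (2019). What we add is their realization by sets of photos, with the optimal dependence on $\delta$.
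- Theorem 3 enumerates the mistakes of a multiplicative update rule, as Diakonikolas, Kane and Manurangsi (2020) do, and rounds by conditional expectations (Raghavan 1988).

## 2 Problem Formulation

### 2.1 Geolocation Scores and Margins

We use the model of Yang, Chakrabarti and Vorobeychik (2020). There are $N$ photos and $M\ge2$ locations, of which $t$ is the true one. We call the other locations *rivals*. Photo $i$ assigns log-probability $S_i^j$ to location $j$, and a collection's score is the sum over its photos.

The *advantage* of rival $j$ in photo $i$ is $a_{ij}=S_i^j-S_i^t$. The input is the matrix of advantages, and **we assume throughout that its entries are rationals in $[-1,1]$**. A different bound on the entries only rescales the margins. Every such matrix comes from valid probabilities: in photo $i$, give $t$ weight 1 and rival $j$ weight $e^{a_{ij}}$, then normalize.

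For a deletion set $D$ and a margin $\theta$, define

$$
r_\theta(D)=\Big|\Big\{j\ne t:\ \sum_{i\notin D}(a_{ij}-\theta)\ge0\Big\}\Big|,
\qquad
\mathrm{OPT}_\theta(d)=\max_{|D|\le d}r_\theta(D).
$$

We say that the rivals counted here *win with margin $\theta$*. Thus $r_0$ is protected-$k$, and $r_\theta$ with $\theta>0$ is the black-box objective. We always take $d<N$, since an empty collection ties all locations.

### 2.2 Location Privacy with Slack

Fix rationals $\delta\in(0,1)$ and $\varepsilon>0$, and put

$$
\sigma=\min\{\delta,1-\delta\},\qquad T=\frac{\delta^2}{\varepsilon^2}\log_2\frac1\sigma .
$$

**Fixed Deletion Budget:** Given a rational $\theta$, find $D$ with $|D|\le\delta N$ and $r_\theta(D)\ge \mathrm{OPT}_{\theta+\varepsilon}(\delta N)$.

**Top-$k$ Guarantee:** Given a rational $\theta$, find $D$ with $|D|\le\delta N$ and $r_\theta(D)\ge k$, provided that $\mathrm{OPT}_{\theta+\varepsilon}(\delta N)\ge k$.

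Deleting at most $\delta N$ photos changes any mean advantage by at most $2\delta$. So if $\varepsilon\ge2\delta$, the empty deletion set solves both problems.

## 3 Computational Hardness

Slack makes fine score differences irrelevant, so one might expect a polynomial running time of fixed degree, at least for a rough approximation of the rank. We rule this out under the following hypotheses. Call a 3-CNF formula with $m$ clauses *$\kappa$-far* if every assignment violates at least $\kappa m$ clauses.

**ETH** (Impagliazzo and Paturi 2001; in this form, Impagliazzo, Paturi and Zane 2001). For some $\kappa>0$, no deterministic $O(2^{\kappa m})$-time algorithm decides satisfiability of 3-CNF formulas. *Randomized ETH* also excludes bounded-error algorithms.

**Randomized Gap-ETH** (Dinur 2016; Manurangsi and Raghavendra 2017). For some $\kappa>0$, no bounded-error $O(2^{\kappa m})$-time algorithm distinguishes satisfiable formulas from $\kappa$-far ones.

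We may take $\kappa$ to be rational and at most 1. In the next two theorems, the algorithm and the constant in $O(\cdot)$ may depend arbitrarily on $\delta$ and $\varepsilon$. The hard instances have entries of $O(\log N)$ bits.

**Theorem 1.** *Assume randomized Gap-ETH. There is $c>0$ such that the following holds for all rational $\delta\in(0,1)$ and $0<\varepsilon\le c\delta$. No bounded-error algorithm running in time $O\big((MN)^{c\delta^2/\varepsilon^2}\big)$ distinguishes, for all sufficiently large $M$, between*

- *(a)* $\mathrm{OPT}_\varepsilon(\delta N)\ge M^c$, *and*
- *(b)* $\mathrm{OPT}_0\big(\delta N+c(1-\delta)N\big)<\delta^2/\varepsilon^2$.

**Theorem 2.** *Assume ETH. There is $c>0$ such that the following holds for all rational $\delta\in(0,1)$ and $0<\varepsilon\le c\delta$. No deterministic algorithm running in time $O\big((MN)^{cT}\big)$ distinguishes, given $k$, between $\mathrm{OPT}_\varepsilon(\delta N)\ge k$ and $\mathrm{OPT}_0(N-1)<k$.*

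Both bounds apply to algorithms that find deletion sets, because the protected-$k$ of an output is easy to compute.

To prove Theorem 1, we draw the rivals independently at random. All retained sets of a given size will have the same negative expected advantage, so a rival can win only through a large deviation. The chance of that deviation is governed by the variance, which is a quadratic form in the retained set. A constant-factor gap in this form then becomes a polynomial gap in the number of winners.

Lemma 1 supplies the quadratic form, and Lemma 2 builds the collection. We then prove Theorem 1, followed by Theorem 2.

**Lemma 1.** *Given a 3-CNF formula with $m$ clauses, put $h=4m$. In polynomial time one can construct linear forms $\ell_1,\dots,\ell_{6m}$ in variables $(x_v)_{v\in V}$, and positive integers $d_v$ with $\sum_v d_v=6m$, such that:*

1. *The absolute values of the coefficients of $x_v$, over all the forms, sum to at most $d_v$.*
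2. *If the formula is satisfiable, then at some $x^*\in\{\pm1\}^V$ exactly $h$ forms take values $\pm1$ and the others vanish.*
3. *If the formula is $\kappa$-far, then $\sum_e\ell_e(x)^2\le(1-\kappa/2)h$ for all $x\in[-1,1]^V$.*

This is the standard reduction to not-all-equal satisfiability. Supplement A gives the proof.

**Lemma 2.** *Fix rationals $\kappa\in(0,1]$ and $\delta\in(0,1)$, and put $\tau=\kappa/20$. Let $\varepsilon$ be rational, and suppose that $\gamma=4\varepsilon/(\tau\delta)$ satisfies $m^{-1/4}\le\gamma\le\sqrt\tau$. For large $m$, a randomized reduction maps a formula with $m$ clauses to a collection with $N\le M\le e^{3\gamma^2m}$. It runs in time $M$ times a polynomial in the size of the formula and of $\varepsilon$. With probability $1-o(1)$ as $m\to\infty$:*

- *if the formula is satisfiable, then $\mathrm{OPT}_\varepsilon(\delta N)\ge M^\tau$;*
- *if it is $\kappa$-far, then $\mathrm{OPT}_0\big(\delta N+\tau(1-\delta)N\big)<\delta^2/\varepsilon^2$.*

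*Proof of Lemma 2.* Apply Lemma 1, and put $\lambda=\gamma^2h/2\ge2\sqrt m$.

*Photos.* Let $N$ be the least integer such that $\delta N$ is an integer and $\sigma N\ge6m$. Put $K=(1-\delta)N$. For large $m$,

$$
K\ge6m,\qquad \delta N\ge 6m,\qquad \delta K\le\sigma N\le 2h. \tag{1}
$$

For each $v\in V$, create $d_v$ *positive* and $d_v$ *negative* photos. These are the $12m$ *signal* photos. The other $N-12m$ photos are *neutral*.

*Rivals.* Choose $M$ with

$$
e^{(1+3\tau)\lambda}\le M-1<M\le e^{(1+4\tau)\lambda}.
$$

Since $\tau\le1/20$ and $N=O(m)$, we have $N\le M\le e^{3\gamma^2m}$ for large $m$. For each rival $j$, draw independent uniform signs $\xi_{j,1},\dots,\xi_{j,6m}$ and write

$$
g_j(x)=\sum_e\xi_{j,e}\,\ell_e(x)=\sum_v g_{jv}x_v .
$$

Lemma 1 gives $|g_{jv}|\le d_v$. Let $\rho_{ij}$ be $g_{jv}/d_v$ on the positive photos of $v$, $-g_{jv}/d_v$ on its negative photos, and $0$ on neutral photos. Set

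$$
a_{ij}=\frac{\rho_{ij}-\mu}{2},\qquad \mu=\frac{(1-\tau)\gamma h}{K}.
$$

Since $0\le\mu\le1$, all advantages lie in $[-1,1]$.

A retained set $Z$ determines a point $x\in[-1,1]^V$. Its coordinate $x_v$ is the number of retained positive photos of $v$, minus the number of retained negative ones, divided by $d_v$. Then

$$
\sum_{i\in Z}a_{ij}=\tfrac12\big(g_j(x)-\mu|Z|\big). \tag{2}
$$

*Satisfiable formulas.* For each $v$, retain the $d_v$ photos whose sign is $x_v^*$. Also retain $K-6m$ neutral photos, which is possible by (1). This deletes exactly $\delta N$ photos. By (1) and (2), any rival with $g_j(x^*)\ge\gamma h$ has total advantage at least

$$
\tau\gamma h/2=2\varepsilon h/\delta\ge\varepsilon K,
$$

so it wins with margin $\varepsilon$.

The variable $g_j(x^*)$ is a sum of exactly $h$ independent uniform signs. For large $m$, the binomial estimate in Supplement B gives

$$
\Pr[g_j(x^*)\ge\gamma h]\ge e^{-(1+\tau)\lambda}. \tag{3}
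$$

The number of such rivals is therefore binomial with mean at least $e^{2\tau\lambda}$. By Chebyshev's inequality it is at least $e^{2\tau\lambda}/2$ with probability $1-o(1)$. For large $m$ this exceeds $e^{1.2\tau\lambda}\ge M^\tau$.

*Far formulas.* With at most $\delta N+\tau K$ deletions, we have $|Z|\ge(1-\tau)K$. By (2), a rival can win with margin 0 only if

$$
g_j(x)\ge(1-\tau)^2\gamma h. \tag{4}
$$

Fix $x$. Lemma 1 gives $\sum_e\ell_e(x)^2\le(1-10\tau)h$. By Hoeffding's inequality, (4) has probability at most

$$
\exp\Big(-\frac{(1-\tau)^4}{1-10\tau}\lambda\Big)
\le\exp\Big(-\frac{1-4\tau}{1-10\tau}\lambda\Big)
\le e^{-(1+6\tau)\lambda}.
$$

Let $R=\lceil 3/(\tau\gamma^2)\rceil$. The rivals are independent, so the probability that at least $R$ of them satisfy (4) is at most

$$
\big(Me^{-(1+6\tau)\lambda}\big)^R\le e^{-2\tau\lambda R}\le e^{-3h}.
$$

The point $x$ depends only on which signal photos are retained, so it takes at most $2^{12m}=2^{3h}$ values. With probability at least $1-(2/e)^{3h}$, the number of winners is thus, for every permitted deletion set, at most

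$$
R-1<\frac3{\tau\gamma^2}=\frac{3\tau}{16}\cdot\frac{\delta^2}{\varepsilon^2}<\frac{\delta^2}{\varepsilon^2}. \qquad\square
$$

*Proof of Theorem 1.* Take $\kappa$ from Gap-ETH, and put $\tau=\kappa/20$ and $c=\tau^3/10$. If $\varepsilon\le c\delta$, then $\gamma\le0.4\tau^2$, so Lemma 2 applies for large $m$. Since $c\le\tau$, it maps satisfiable formulas to case (a) and $\kappa$-far formulas to case (b), with probability $1-o(1)$.

The reduction takes time $e^{3\gamma^2m}\,\mathrm{poly}(m)=O(2^{\kappa m})$. Moreover,

$$
\frac{c\delta^2}{\varepsilon^2}\ln(MN)\le\frac{c\delta^2}{\varepsilon^2}\cdot6\gamma^2m=\frac{96c}{\tau^2}\,m=0.48\,\kappa m .
$$

Since $0.48<\ln2$, the supposed algorithm would also run in time $O(2^{\kappa m})$. This contradicts Gap-ETH. $\square$

If $\varepsilon$ is part of the input, nearly the same exponent follows without the gap hypothesis.

**Corollary 1.** *Assume randomized ETH, and let $\delta=1/2$. There is $c>0$ such that, for all constants $A\ge1$ and $\eta\in(0,1)$, no bounded-error algorithm that takes $\varepsilon$ as input distinguishes (a) from (b) in time $O\big(2^{\varepsilon^{-A}}(MN)^{\varepsilon^{-2+\eta}}\big)$.*

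*Proof.* Dinur's (2007) PCP theorem maps a formula with $n$ clauses, in polynomial time, to one with $m=n\,\mathrm{polylog}\,n$ clauses. It preserves satisfiability and makes unsatisfiable formulas $\kappa$-far, for an absolute $\kappa>0$. Put $c=\kappa/20$, and apply Lemma 2 with $1/\varepsilon=\lfloor m^{1/(4A)}\rfloor$. Then $\ln(MN)=O(\varepsilon^2m)$. The reduction and the algorithm together take time $\exp\big(O(m^{1/4}+\varepsilon^\eta m)\big)=2^{o(n)}$. $\square$

For Theorem 2, we show that a set of $\sigma N$ photos can record $\Omega(T)$ separate choices, each visible despite the slack.

*Proof of Theorem 2.* Take $\kappa$ from ETH, and put $c=\kappa/50000$. Let $w$ be the largest odd integer not exceeding $\delta^2/(768\varepsilon^2)$. Put $L=\lfloor\log_2(1/\sigma)\rfloor$ and $B=Lw$. Then $w,L\ge1$, $B\ge T/4608$, and $T\ge1/c^2$.

*The graph.* Split the $m\ge B$ clauses of a formula into $B$ nonempty groups of at most $\lceil m/B\rceil$ clauses. For each group, create a vertex for every assignment to its variables that satisfies its clauses. Join two vertices when their assignments conflict. The resulting graph $G=(V,E)$ has an independent set of size $B$ exactly when the formula is satisfiable. Such a set has one vertex in each group.

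Put $n=3\lceil m/B\rceil$. Within each group, give the vertices distinct names $\nu(v)\in\mathbb F_2^n$.

*Photos.* Write $\sigma=p/q$ with $p,q$ positive integers. Create $q$ photos for each pair $(\xi,y)\in\{\pm1\}^B\times\mathbb F_2^n$. For a vertex $v$ in group $g$, define

$$
f_v(\xi,y)=\xi_g\,(-1)^{\langle\nu(v),y\rangle}.
$$

Each $f_v$ has mean zero over all photos. Let $\beta=\mathbb E|Y_w|/w$, where $Y_w$ is a sum of $w$ independent uniform signs. Supplement B shows that $\beta\ge1/\sqrt{3w}$. Put $b=\sigma\beta/(1-\delta)$, so that

$$
1\ge b\ge\delta\beta\ge16\varepsilon .
$$

*Rivals.* Create one rival for each vertex $v$ and one for each edge $uv$. Their advantages, as functions of the photo, are respectively

$$
\tfrac14\big(f_v-\tfrac34b\big)\qquad\text{and}\qquad\tfrac14\big(\tfrac54b-f_u-f_v\big).
$$

These lie in $[-1,1]$. Set $k=|E|+B$.

*Satisfiable formulas.* Let $I$ be an independent set of size $B$. For a uniformly random pair $(\xi,y)$, the vector $F=(f_u)_{u\in I}$ is uniform on $\{\pm1\}^I$ and independent of $y$. Split $I$ into $L$ blocks of size $w$. Let $\mathcal E$ be the event that $F$ has positive sum on every block. Since $w$ is odd, $\Pr[\mathcal E]=2^{-L}$.

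By symmetry, $\mathbb E[f_u\mid\mathcal E]=\beta$ for $u\in I$. If $v\notin I$, let $u$ be the vertex of $I$ in the same group. Then

$$
f_v=f_u\cdot(-1)^{\langle\nu(u)+\nu(v),y\rangle}.
$$

The last factor has mean zero and is independent of $F$. Hence $\mathbb E[f_v\mid\mathcal E]=0$.

Select $p2^L\le q$ photos for each pair in $\mathcal E$. This gives exactly $\sigma N$ photos. If $\delta\ge1/2$, retain just these. If $\delta<1/2$, make the same selection with negative block sums, and delete the selected photos.

In both cases $\delta N$ photos are deleted. The retained mean of $f_v$ is $b$ for $v\in I$ and $0$ otherwise. The $B$ rivals of $I$ and all the edge rivals therefore have mean advantage at least $b/16\ge\varepsilon$. Thus $\mathrm{OPT}_\varepsilon(\delta N)\ge k$.

*Unsatisfiable formulas.* Take any nonempty retained set. Let $U$ be the set of vertices whose rivals win with margin 0, and let $e(U)$ count the edges inside $U$. For each such edge $uv$, the mean of $f_u+f_v$ is at least $3b/2$, so its rival loses.

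Removing one endpoint of each of these edges from $U$ leaves an independent set. Hence $|U|-e(U)<B$, and the number of winners is at most $|U|+|E|-e(U)<k$.

*Running time.* For fixed $\delta$ and $\varepsilon$ we have $N=O(2^n)$ and $M=O(2^{2n})$, so $MN=O(2^{9m/B})$. Both $9/B\le41472c^2$ and $9cT/B\le41472c$ are less than $\kappa$. The construction and the supposed algorithm would therefore decide satisfiability in time $O(2^{\kappa m})$. $\square$

## 4 Proposed Approach

We now match Theorem 2. The algorithm produces one list of deletion sets that serves every margin and every target rank.

### 4.1 A List of Candidate Deletion Sets

**Theorem 3.** *There is a deterministic algorithm, running in time $M^{O(T)}$ times a polynomial in the input size, that lists deletion sets of size at most $\delta N$ with the following property. For every $D^*$ with $|D^*|\le\delta N$, some listed $D$ satisfies $|D|=|D^*|$ and*

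$$
r_\theta(D)\ge r_{\theta+\varepsilon}(D^*)\qquad\text{for all }\theta .
$$

*The constant in the exponent and the degree of the polynomial are absolute.*

Choosing the best listed set solves both problems of Section 2.2. For the top-$k$ guarantee, the smallest adequate listed set is no larger than any set that achieves the guarantee with margin $\theta+\varepsilon$.

The proof rests on the following lemma. We identify sets with their indicator vectors, and write $\mathbf 1$ for the all-ones vector.

**Lemma 3.** *Let $U\subset[-1,1]^N$ be a set of $n$ rational vectors that contains $\mathbf 1$ and $-\mathbf 1$. Let $1\le s\le N/2$ be an integer, let $\alpha\in(0,1/5]$ be rational, and let $R\ge\alpha^{-2}\ln(eN/s)$ be an integer. In time $n^{O(R)}$ times a polynomial, one can list sets of size $s$ such that every set $z^*$ of size $s$ has a listed $z$ with*

$$
\langle u,z^*-z\rangle\le10\alpha s\qquad\text{for all }u\in U.
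$$

*Proof.* If $\alpha^2s\le\lceil\log_2n\rceil$, list all sets of size $s$. Their number is at most $(eN/s)^s\le e^{\alpha^2sR}\le n^{3R}$. Otherwise $\ln n\le\alpha^2s$, which we now assume. We use the inequalities $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$.

*Fractional candidates.* Start with weights $w_i=s/N$, and associate with any weights the point $x$ given by $x_i=w_i/(1+w_i)$. An *update by $u\in U$* multiplies each $w_i$ by $1+\alpha u_i$. Enumerate all sequences of at most $R$ updates. There are at most $2n^R$ of them.

Fix $z^*$. We claim that one of these sequences ends at a point $x$ with

$$
\langle u,z^*-x\rangle\le2\alpha s\qquad\text{for all }u\in U. \tag{5}
$$

Consider the potential

$$
\Phi=\sum_i\ln(1+w_i)-\sum_i z_i^*\ln w_i .
$$

It is always positive, and it starts at no more than $s\ln(eN/s)\le\alpha^2sR$. An update by $u$ changes it by

$$
\sum_i\ln(1+\alpha u_ix_i)-\sum_iz_i^*\ln(1+\alpha u_i)\le-\alpha\langle u,z^*-x\rangle+\alpha^2s .
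$$

If $u$ violates (5), this change is less than $-\alpha^2s$. Repeatedly updating by a violated vector therefore reaches (5) within $R$ steps.

*Rounding.* For each enumerated $x$, define

$$
P_u(z)=\prod_i\frac{1-\alpha u_iz_i}{1-\alpha u_ix_i}>0 .
$$

If the $z_i$ are independent Bernoulli variables with means $x_i$, each $P_u(z)$ has expectation 1. Fix the coordinates one at a time, never increasing the conditional expectation of $\sum_uP_u(z)$. This yields $z\in\{0,1\}^N$ with $P_u(z)\le n$ for all $u$. Hence

$$
\alpha\langle u,x-z\rangle-\alpha^2|z|\le\ln P_u(z)\le\alpha^2s .
$$

If $x$ satisfies (5), it follows that $\langle u,z^*-z\rangle\le3\alpha s+\alpha|z|$. Taking $u=-\mathbf 1$ gives $|z|\le s(1+3\alpha)/(1-\alpha)\le2s$. Therefore

$$
\langle u,z^*-z\rangle\le5\alpha s\qquad\text{for all }u\in U.
$$

In particular, $u=\pm\mathbf 1$ shows that $|z|$ differs from $s$ by at most $5\alpha s$. Add or remove elements to reach size $s$, and list the result. This changes each inner product by at most another $5\alpha s$.

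All the arithmetic is rational, with bit lengths polynomial in $R$ and the input size. $\square$

*Proof of Theorem 3.* List the empty set. Then treat each integer $1\le d\le\delta N$ separately, and put

$$
\delta'=d/N,\qquad s=\min\{d,N-d\},\qquad \eta=\frac{\varepsilon(N-d)}{s}\ge\frac{\varepsilon}{2\delta'} .
$$

If $d\le N/2$, let $z$ describe the deleted photos and put $u_j=(-a_{ij})_i$. Otherwise, let $z$ describe the retained photos and put $u_j=(a_{ij})_i$. In both cases, replacing $z^*$ by $z$ lowers the total retained advantage of rival $j$ by $\langle u_j,z^*-z\rangle$. It suffices to bound this by $\eta s=\varepsilon(N-d)$.

If $\eta\ge2$, any one set of size $s$ meets the bound. Otherwise, apply Lemma 3 with $\alpha=\eta/10$ and $U=\{u_j:j\ne t\}\cup\{\pm\mathbf 1\}$. Here $n\le M+1$, and we may take

$$
R=O\Big(\frac{\delta'^2}{\varepsilon^2}\log_2\frac1{\min\{\delta',1-\delta'\}}\Big)=O(T).
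$$

The last step holds because $x^2\log(1/\min\{x,1-x\})$ is increasing on $(0,1)$. $\square$

### 4.2 Running Time for the Top-$k$ Guarantee

The top-1 algorithm of Yang, Chakrabarti and Vorobeychik tries each rival in turn. Its natural extension tries each set of $k$ rivals. For fixed $\delta$, that extension has an optimal exponent, up to a constant factor, until Theorem 3 takes over.

**Corollary 2.** *For fixed $k$, $\delta$ and $\varepsilon$, the top-$k$ guarantee with slack $\varepsilon$ is solvable in time $M^{O(\min\{k,T\})}$ times a polynomial of fixed degree.*

*Assume randomized Gap-ETH, and let $c$ be as in Theorem 1. If $k\ge4/c^2$ and $\varepsilon\le c\delta$, then it is not solvable in time $O\big((MN)^{(c/4)\min\{k,\,\delta^2/\varepsilon^2\}}\big)$.*

*Proof.* For the upper bound, apply Theorem 3 either to the whole instance or to each set of $k$ rivals. The second choice costs $M^k(k+1)^{O(T)}$ times a polynomial.

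For the lower bound, put $\varepsilon'=\max\{\varepsilon,\ \delta/\lfloor\sqrt k\rfloor\}$. Then $\varepsilon\le\varepsilon'\le c\delta$ and

$$
\tfrac14\min\{k,\delta^2/\varepsilon^2\}\le\delta^2/\varepsilon'^2\le k .
$$

Run the supposed algorithm with $\theta=0$ on the instances of Theorem 1 for $\varepsilon'$. In case (a), once $M^c\ge k$, it must return a set with protected-$k$ at least $k$. In case (b), no such set exists within the budget. It therefore distinguishes the two cases, contradicting Theorem 1. $\square$

## 5 Conclusion

With bounded score differences and a fixed deletion fraction, any fixed slack makes photo deletion solvable in polynomial time for every rank. For small $\varepsilon/\delta$, the best exponent is $\Theta(T)$ under ETH. Under randomized Gap-ETH, accepting a constant rank in place of $M^c$, together with extra deletions, saves at most a factor $O(\log(1/\sigma))$ in that exponent.

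Two questions remain open. One is whether this logarithmic factor is also needed for approximation. The other is whether $M^c$ in Theorem 1 can be raised to $M^{1-\eta}$ for every $\eta>0$.

These results are worst-case and asymptotic, and we have not optimized the constants. They are consistent with the short solver times that Yang, Chakrabarti and Vorobeychik report for 512 locations. They also inherit that paper's assumption that the attacker adds per-photo scores, and do not cover an attacker who reasons about which photos were withheld.

## Supplement

### A Construction of the Forms for Lemma 1

Repeat literals if necessary so that every clause has exactly three. Use one real variable for each variable that occurs in the formula, one variable $y_C$ for each clause $C$, and one further variable $x_0$. Represent a literal by $x_v$ or $-x_v$ according to its sign. At a point of $\{\pm1\}^V$, read a literal as false exactly when it equals $x_0$.

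For a clause $C$ with literals $p_1,p_2,p_3$, form the triples

$$
(p_1,\ p_2,\ y_C)\qquad\text{and}\qquad(-y_C,\ p_3,\ x_0).
$$

For each of the three pairs of entries $p,q$ in a triple, include the form $(p-q)/2$. This gives $6m$ forms.

Let $d_v$ be the number of occurrences of variable $v$ in the triples, so that $\sum_vd_v=6m$. Each occurrence contributes a coefficient of absolute value $1/2$ to two forms. This proves property 1.

At a point of $\{\pm1\}^V$, the forms of a constant triple all vanish. A nonconstant triple has two forms with values $\pm1$ and one that vanishes. There are three cases for a clause.

- If $C$ is violated, then $p_1=p_2=p_3=x_0$. One of its triples is then constant, whatever the value of $y_C$.
- If $p_1\ne p_2$, then $y_C=x_0$ makes both triples nonconstant.
- If $C$ is satisfied and $p_1=p_2$, then $y_C=-p_1$ makes both triples nonconstant.

A satisfying assignment thus extends to a point with exactly $4m$ nonzero forms, which proves property 2. For a $\kappa$-far formula, $\sum_e\ell_e(x)^2\le4m-2\kappa m$ on $\{\pm1\}^V$. The left side is convex in $x$, so the bound holds on all of $[-1,1]^V$. This proves property 3. $\square$

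### B Two Estimates for Sums of Signs

Let $Y_h$ be a sum of $h$ independent uniform signs.

**Proof of (3).** Choose $u\in[\gamma,\gamma+2/h]$ so that $(1+u)h/2$ is an integer. For large $h$ we have $u<1$. With $H$ the binary entropy in nats, the standard bound $\binom hi\ge e^{hH(i/h)}/(h+1)$ gives

$$
\Pr[Y_h=uh]\ge\frac{e^{-hI(u)}}{h+1},\qquad
I(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}\le\frac{u^2}2+\frac{u^4}5 .
$$

The last inequality holds because the coefficients with $i\ge2$ sum to $\ln2-\tfrac12<\tfrac15$.

The function $u^2/2+u^4/5$ has derivative at most 2 on $[0,1]$, and $\gamma^2\le\tau$. Therefore

$$
-\ln\Pr[Y_h\ge\gamma h]\le\big(1+\tfrac25\tau\big)\lambda+4+\ln(h+1).
$$

Since $\lambda\ge2\sqrt m$, the right side is at most $(1+\tau)\lambda$ for large $m$. $\square$

**The bound on $\beta$.** We have $\mathbb EY_w^2=w$ and $\mathbb EY_w^4\le3w^2$. Hölder's inequality gives $\mathbb EY_w^2\le(\mathbb E|Y_w|)^{2/3}(\mathbb EY_w^4)^{1/3}$. Hence $\mathbb E|Y_w|\ge\sqrt{w/3}$, that is, $\beta\ge1/\sqrt{3w}$. $\square$
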